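# Self-Financing Tolls Capped at an ε-Fraction of the Latency Have Worst-Case Efficiency 1 + 1/ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonifaci, Salek and Schäfer asked how well non-atomic selfish traffic can be regulated when every toll must stay below a given threshold. If tolls are non-negative and capped at $\varepsilon$ times the latency, the best inducible flow can cost arbitrarily more than an optimal flow. We keep the thresholds but let the revenue pay for rebates on other arcs, with no outside funding.

We show that such *self-financing* tolls can induce a flow within a factor $1+1/\varepsilon$ of optimal in every multi-commodity network with continuous non-decreasing latencies. This factor is tight. For every class of standard latency functions that contains the constants, we determine the exact worst case and attain it by a local rule with one global parameter.

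We also study computation, letting tolls depend on a player's source (which changes nothing in single-source networks). In acyclic networks with affine latencies and thresholds, optimal self-financing tolls can be computed to additive error $\delta$ in time polynomial in the input size and $\log(1/\delta)$. For quadratic latencies this is NP-hard. If speed limits may also be imposed, the same benchmark can be matched in polynomial time, up to $\delta$ in cost and budget. This last result holds for all networks with polynomial latencies and thresholds that are affine in the travel time.

## 1 Introduction

Selfish route choice causes avoidable congestion, and marginal cost tolls remove all of it [2]. These tolls can be far higher than a road authority is allowed to charge. Bonifaci, Salek and Schäfer [3] therefore introduced the *restricted network toll problem*, in which the toll on an arc $a$ with latency $\ell_a$ must lie between zero and a threshold $\theta_a$. They measure *efficiency* as the cost of the best inducible flow divided by the cost of an optimal flow.

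Two obstacles limit such tolls. The first is that they may have no effect at all. Let $\theta_a=\varepsilon\ell_a$, and send one unit of flow over two parallel arcs with latencies $x^p$ and $1+\varepsilon$. No admissible toll moves any flow to the second arc, because $(1+\varepsilon)x^p<1+\varepsilon$ for $x<1$. The induced cost is therefore 1, whereas the optimal cost tends to 0 as $p$ grows. For fixed $\varepsilon$, the worst-case efficiency for polynomials of degree $p$ is $\Theta(p/\log p)$, the same order as without tolls [3, 16].

The second obstacle is computational. Optimal restricted tolls can be found efficiently for parallel arcs with affine latencies and thresholds [3], but the problem is NP-hard with two commodities [12].

A threshold protects drivers against high charges. That purpose gives no reason to forbid *negative* tolls, provided that the authority can pay for them. We call tolls *self-financing* if their net revenue is non-negative, and we return to the two questions of [3] with this condition in place of non-negativity:

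1. How efficient are self-financing tolls that respect the thresholds?
2. Can the best such tolls be computed?

**Our Results.** Section 3 addresses computation. There, tolls may depend on the source of a player. We show that a flow is inducible by self-financing tolls if and only if it satisfies a single inequality (Theorem 1). We use it to prove the following.

- In acyclic networks with affine latencies and thresholds, optimal self-financing tolls can be computed to any precision in polynomial time (Theorem 2). For quadratic latencies this is NP-hard (Theorem 3).
- Suppose that the authority may also impose speed limits, whose delays count towards the cost. Let the latencies be polynomials and the thresholds affine in the travel time. In any network we can then match the best self-financing tolls in polynomial time, up to an arbitrarily small error in cost and budget (Theorem 4). In particular, we match the NP-hard optimum of [3].
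- For $\theta_a=\varepsilon\ell_a$, the same algorithm removes an $\varepsilon/(1+\varepsilon)$ share of the gap between Nash cost and optimal cost on *every* instance, again up to this error. No larger share can be guaranteed for all degrees (Theorem 5).

Section 4 contains our main result. It uses neither speed limits nor source-dependent tolls. For $\theta_a\ge\varepsilon\ell_a$, the efficiency of self-financing tolls is at most
$$1+\frac1\varepsilon$$
in all multi-commodity networks with continuous non-decreasing latencies (Theorem 8). For $\theta_a=\varepsilon\ell_a$ and every class of standard latency functions containing the constants, we find the exact worst case (Theorems 6 and 7). The table gives some rounded values.

| Latencies | No tolls | $\varepsilon=0.1$, non-negative | $\varepsilon=0.1$, self-financing | $\varepsilon=0.5$, non-negative | $\varepsilon=0.5$, self-financing |
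|---|---|---|---|---|---|
| affine | 1.33 | 1.25 | 1.08 | 1.07 | 1.005 |
| degree 4 | 2.15 | 2.01 | 1.40 | 1.63 | 1.10 |
| arbitrary | ∞ | ∞ | 11 | ∞ | 3 |

These improvements need the rebates. For non-negative tolls, the example above attains the bound of [3].

**Related Work.** The closest work is [3]. Our pricing rule extends its truncated marginal cost tolls, and we use its smoothness inequality. Its bound for $\theta_a=\varepsilon\ell_a$ equals the price of stability of $\varepsilon$-Nash flows [6]. Tolls on subnetworks are studied in [10, 12], and thresholds with heterogeneous players in [13].

Redistributing toll revenue between routes is an established idea in transportation science; see Adler and Cetin [1]. Maillé and Stier-Moses [15] study rebates whose expense enters the objective. Ferguson, Brown and Marden [7] compare bounded tolls with bounded subsidies. They use the fact that scaling all combined costs preserves equilibria, and so do we. In their bounds the subsidies need not be paid for by the players. The idea that a small proportional tax can finance subsidies with a large effect on efficiency appears in the work of Buchbinder, Lewin-Eytan, Naor and Orda [4] on cost sharing games.

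The inequality in Theorem 1 is a variant of the classical gap function [11]. It resembles the average unfairness of Su et al. [17], who compare average latency with the fastest *used* path and bound this ratio for optimal flows. Cheng and Jiang [5] compare the costs of approximate and exact Nash flows. Speed limits as an instrument are studied in [18], and the conjugate potential in Section 3.3 comes from the dual of the traffic assignment problem [8].

## 2 Preliminaries

An instance consists of a directed graph $G=(V,A)$, latency functions $(\ell_a)_{a\in A}$, non-negative threshold functions $(\theta_a)_{a\in A}$, and commodities $(s_i,t_i)$ with demands $r_i>0$. Let $R=\sum_i r_i$. A feasible flow $f$ sends $r_i$ units along simple $s_i,t_i$-paths for every $i$. Its load on $a$ is $f_a$, and its cost is
$$C(f)=\sum_{a}c_a(f_a),\qquad\text{where } c_a(x)=x\ell_a(x).$$
We write $\ell(f)$ for the vector $(\ell_a(f_a))_{a\in A}$, and $w\cdot f$ for $\sum_a w_af_a$. Every feasible flow costs at most $U=\sum_a c_a(R)$.

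Except in Theorem 8, latencies are *standard*: they are non-negative, non-decreasing and differentiable, and $c_a$ is convex. The marginal cost $m_a=c_a'$ is then continuous and non-decreasing, and $m_a\ge\ell_a$. Polynomials, including affine functions, have non-negative coefficients. In algorithmic statements all data are rational and all coefficients are listed explicitly.

For arc lengths $w\ge0$, define
$$D(w)=\sum_i r_i\operatorname{dist}_w(s_i,t_i)=\min\{w\cdot x : x\text{ a feasible flow}\}.$$
The function $D$ is monotone, concave and positively homogeneous, and hence superadditive.

Tolls $\tau$ are *$\theta$-restricted* if $\tau_a(x)\le\theta_a(x)$ for all $a$ and $x$. Unlike in [3], they may be negative. Players minimize the combined cost $\phi=\ell+\tau$. A flow $f$ is a *Nash flow* if it uses only shortest paths with respect to $\phi(f)$, or equivalently if
$$\phi(f)\cdot(f-x)\le0\quad\text{for every feasible flow }x. \tag{1}$$
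For continuous non-decreasing $\phi_a$, the Nash flows are the minimizers of the potential $\sum_a\int_0^{f_a}\phi_a$ [2]. We write $f^0$ for a Nash flow without tolls and $f^*$ for an optimal flow. Thus $C(f^0)=D(\ell(f^0))$. We assume $C(f^*)>0$, since otherwise $f^0$ is already optimal.

Tolls *induce* $f$ if $f$ is a Nash flow and no directed cycle has negative length under $\phi(f)$. The second condition prevents players from earning money by driving in circles. The *revenue* is $\tau(f)\cdot f$, and the tolls are *self-financing* if it is non-negative.

*Source-specific* tolls consist of one $\theta$-restricted toll vector for each source, paid by the players who start there. The definitions above extend in the obvious way. Tolls that are the same for all players are *ordinary*.

A flow is *affordable* if it is induced by self-financing source-specific tolls. Let $\mathrm{OPT}_\theta$ be the infimum of the costs of affordable flows. Every flow that is inducible in the sense of [3] is affordable, so $\mathrm{OPT}_\theta$ is at most the optimum studied there.

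## 3 Computing self-financing tolls

We first characterize the affordable flows, and then turn the characterization into convex programs.

### 3.1 Characterization of affordable flows

For non-negative tolls and one commodity, inducibility imposes a condition on every cycle of an auxiliary graph [3, Theorem 1]. With rebates, only the budget remains.

**Theorem 1.** *Let $f$ be a feasible flow and let the thresholds be finite. The largest revenue of source-specific $\theta$-restricted tolls that induce $f$ is $D(\ell(f)+\theta(f))-C(f)$. In particular, $f$ is affordable if and only if*
$$C(f)\le D(\ell(f)+\theta(f)). \tag{2}$$

*Proof.* Only the values of the functions at $f$ matter, so we omit the arguments. Suppose that some tolls induce $f$. The total combined cost of the players is $C(f)$ plus the revenue. Each player uses a shortest path for lengths that are at most $\ell+\theta$. Hence this total is at most $D(\ell+\theta)$.

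Conversely, fix a source $s$ and let $\pi_v$ be the distance from $s$ to $v$ under $\ell+\theta$. For $a=(u,v)$, put
$$\tau^s_a=\begin{cases}\pi_v-\pi_u-\ell_a&\text{if $a$ carries flow from $s$,}\\ \theta_a&\text{otherwise.}\end{cases} \tag{3}$$
The triangle inequality gives $\tau_a^s\le\theta_a$. Every arc reachable from $s$ has combined cost at least $\pi_v-\pi_u$, with equality if it carries flow from $s$. All other arcs have non-negative combined cost. So there is no negative cycle, and every used path from $s$ to $t_i$ is a shortest path, of length $\pi_{t_i}$. The total combined cost is therefore $D(\ell+\theta)$. ∎

Infinite thresholds can be replaced by $U/\min_i r_i$ without changing the set of affordable flows. Indeed, if some shortest path uses such an arc after the replacement, the right side of (2) is at least $U$. Otherwise the right side is unchanged. From now on all thresholds are finite.

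**Corollary 1.** *Let the latencies be polynomials of degree at most $p\ge1$, let $\theta_a\ge\varepsilon\ell_a$, and put $\gamma=1-(1+\varepsilon)^{-1/p}$. Then $\mathrm{OPT}_\theta\le(1-\gamma)C(f^0)+\gamma C(f^*)$.*

*Proof.* By convexity, the flow $x=(1-\gamma)f^0+\gamma f^*$ has at most the stated cost. Moreover,
$$(1+\varepsilon)\ell(x)\ge(1+\varepsilon)(1-\gamma)^p\ell(f^0)=\ell(f^0).$$
Thus $D(\ell(x)+\theta(x))\ge C(f^0)\ge C(x)$. ∎

### 3.2 Affine latencies in acyclic networks

In an acyclic network, the load vectors of feasible flows are described by flow conservation and non-negativity for each commodity. For a number $z$, consider the program
$$
\begin{aligned}
\Psi(z)=\min\ &C(x)\\
\text{s.t. }&x\text{ is a feasible flow},\\
&\pi^i_v-\pi^i_u\le\ell_a(x_a)+\theta_a(x_a)&&\forall i,\ \forall a=(u,v)\in A,\\
&\textstyle\sum_i r_i(\pi^i_{t_i}-\pi^i_{s_i})\ge z.
\end{aligned}\tag{4}
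$$
We set $\Psi(z)=\infty$ if it is infeasible. For given $x$, suitable potentials $\pi$ exist if and only if $D(\ell(x)+\theta(x))\ge z$.

With affine latencies and thresholds, (4) is a convex quadratic program with linear constraints. Such programs can be solved exactly in polynomial time [14]. The same holds for the potential minimization that yields $f^0$.

> **Algorithm 1.**
> 1. Set $f=f^0$, $\underline z=0$ and $\bar z=C(f^0)$.
> 2. While $\bar z-\underline z>\delta$, solve (4) for $z=(\underline z+\bar z)/2$. If $\Psi(z)\le z$, let $f$ be the minimizer and set $\bar z=z$. Otherwise set $\underline z=z$.
> 3. Return $f$ and the tolls (3).

**Theorem 2.** *In acyclic networks with affine latencies and thresholds, Algorithm 1 returns an affordable flow of cost at most $\mathrm{OPT}_\theta+\delta$, together with self-financing source-specific tolls that induce it. Its running time is polynomial in the input size and $\log(1/\delta)$.*

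*Proof.* Consider the pairs $(x,z)$ in which $x$ is feasible and
$$C(x)\le z\le D(\ell(x)+\theta(x)).$$
They form a compact convex set, because the left side is convex in $x$ and the right side is concave. The projection of this set to the second coordinate is the interval $\{z:\Psi(z)\le z\}$. By Theorem 1, this interval has left endpoint $\mathrm{OPT}_\theta$ and contains $C(f^0)$.

For $z\le C(f^0)$, the test in Step 2 therefore succeeds exactly when $z\ge\mathrm{OPT}_\theta$. Throughout the algorithm, $f$ is affordable, $C(f)\le\bar z$ and $\underline z\le\mathrm{OPT}_\theta$. Each iteration halves $\bar z-\underline z$. ∎

### 3.3 Polynomial latencies in arbitrary networks

Theorem 2 does not extend to degree two unless P = NP. This is so even if we only want to match the best non-negative tolls and accept a small deficit.

**Theorem 3.** *Given an acyclic instance with polynomial latencies of degree at most two and constant thresholds, and rationals $Q$ and $\eta>0$, it is NP-hard to distinguish the following cases:*

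*(a) Ordinary non-negative $\theta$-restricted tolls induce a flow of cost at most $Q$.*

*(b) Every flow induced by source-specific $\theta$-restricted tolls with revenue at least $-1$ costs more than $Q+\eta$.*

*Proof.* We reduce from Subset Sum with positive integers $q_1,\dots,q_n$ and a positive integer target $B\le S=\sum_jq_j$. Put $N=4S$, $\eta=1/(100S^2)$ and $r_0=9S/\eta$.

The network contains a path $Z=(s_0,v_0,v_1,\dots,v_n)$. Its first arc has latency $Nx$, and the arc $e_j=(v_{j-1},v_j)$ has latency $q_jx^2$. The commodities and the remaining arcs are as follows.

- Three units travel from $s_0$ to $v_0$.
- A further $r_0$ units travel from $s_0$ to $v_n$, along $Z$ or along a direct arc of latency $3N+B$.
- For each $j$, one unit travels between new vertices $s_j$ and $t_j$. It can use a direct arc of latency 0 and threshold $2q_j$. Alternatively, it can take an arc $(s_j,v_{j-1})$ of latency $q_j$, then $e_j$, and then an arc $(v_j,t_j)$ of latency 0.

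All other thresholds are zero. Let $C_0=9N+(3N+B)r_0$ and $Q=C_0+2B$.

For a feasible flow $f$, let $z$ be the flow along the whole of $Z$, and let $x_j$ be the load of $e_j$. Commodity $j$ then sends $x_j-z$ through $e_j$. The latency of $Z$ is $3N+\Lambda$, where $\Lambda=Nz+\sum_jq_jx_j^2$. Using $x+x^3=2x^2+x(1-x)^2$ and $S+B\le N/2$, we obtain
$$
\begin{aligned}
C(f)-C_0&=\sum_jq_j(x_j+x_j^3)+(3N-S-B)z+Nz^2\\
&\ge2\Lambda+\sum_jq_jx_j(1-x_j)^2+Nz/2.
\end{aligned}\tag{5}
$$

Suppose that $\sum_{j\in J}q_j=B$. Charge $2q_j$ on $(s_j,t_j)$ for each $j\in J$. The flow with $z=0$, with $x_j=1$ for $j\in J$ and with $x_j=0$ otherwise is a Nash flow of cost $Q$. So (a) holds.

Conversely, suppose that (b) fails because of a flow $f$. By (5), $\Lambda\le B+\eta/2$, and so $Nz\le2S$. Bounding the distance of each commodity by the length of one of its paths gives
$$D(\ell(f)+\theta(f))\le r_0(3N+\Lambda)+3N(3+z)+2S\le C_0+r_0(\Lambda-B)+8S.$$
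By Theorem 1, the left side is at least $C(f)-1\ge C_0-1$. Hence $\Lambda\ge B-\eta$. Now (5) yields $Nz\le6\eta$ and $x_j(1-x_j)^2\le3\eta$ for every $j$.

Let $J=\{j:x_j\ge1/2\}$. For $j\notin J$ we have $x_j\le12\eta$, so $x_j^2\le8\sqrt\eta$. For $j\in J$ we have $|x_j-1|\le\sqrt{6\eta}$, so $|x_j^2-1|\le8\sqrt\eta$. Therefore
$$\Big|\sum_{j\in J}q_j-B\Big|\le8S\sqrt\eta+Nz+|\Lambda-B|\le0.8+7\eta<1,$$
and $J$ solves the Subset Sum instance. ∎

In this reduction it pays to route traffic onto an arc just to make that arc slower. A speed limit does this directly, and we show that speed limits remove the difficulty in general.

A *speed limit* $y_a$ replaces $\ell_a(x)$ by $\max\{\ell_a(x),y_a\}$. A *policy* is a pair $(f,y)$, where $f$ is a feasible flow and $y\ge\ell(f)$ is the vector of actual travel times. Its cost is $y\cdot f$.

For the rest of this section, the threshold of arc $a$ is $b_a$ plus $\varepsilon_a$ times its actual travel time, with constants $b_a,\varepsilon_a\ge0$. This covers taxable subnetworks, constant caps and proportional caps. Write
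$$\hat y_a=(1+\varepsilon_a)y_a+b_a.$$
The proof of Theorem 1 applies unchanged to policies. The tolls (3) have the largest possible revenue, namely $D(\hat y)-y\cdot f$, and we call the policy affordable if this is non-negative. The benchmark $\mathrm{OPT}_\theta$ still refers to tolls without speed limits.

The cost $y\cdot f$ is not jointly convex, so we replace it by a convex upper bound. Define
$$\Phi_a(x)=\int_0^x\ell_a,\qquad\Phi_a^*(y)=\max_{0\le z\le R}\big(zy-\Phi_a(z)\big),\qquad K(x,y)=\sum_a\big(\Phi_a(x_a)+\Phi^*_a(y_a)\big).$$
Both $\Phi_a$ and $\Phi_a^*$ are non-negative, non-decreasing and convex. For $0\le x\le R$ they satisfy the Fenchel–Young inequality
$$\Phi_a(x)+\Phi_a^*(y)\ge xy,\quad\text{with equality if }y=\ell_a(x). \tag{6}$$

Let $X$ be the polytope of load vectors $x=\sum_ix^i$, where $x^i$ is an $s_i,t_i$-flow of value $r_i$ with $0\le x_a^i\le r_i$. These flows may contain cycles. Consider the program
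$$v=\min\{K(x,y):\ x\in X,\ \ \ell_a(x_a)\le y_a\le\ell_a(R)\ \forall a,\ \ K(x,y)\le D(\hat y)\}. \tag{7}$$
It is convex whenever all latency functions are convex.

**Lemma 1.** *We have $v\le\mathrm{OPT}_\theta$, and there is an affordable policy of cost at most $v$.*

*Proof.* If $f$ is affordable, then by (2) and (6) the pair $(f,\ell(f))$ is feasible for (7) and has value $C(f)$.

For the second claim, let $(x,y)$ be optimal for (7). Cancelling cycles in each $x^i$ gives a feasible flow $f\le x$. Then $y\ge\ell(f)$ and $y\cdot f\le y\cdot x\le K(x,y)\le D(\hat y)$. ∎

**Theorem 4.** *Consider any network with polynomial latencies and thresholds of the above form. In time polynomial in the input size and $\log(1/\delta)$, one can compute a policy of cost at most $v+\delta\le\mathrm{OPT}_\theta+\delta$, together with source-specific tolls that induce it, respect the thresholds and have revenue at least $-\delta$.*

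*Proof.* For $x\in X$ and $0\le w_a\le\ell_a(R)$, put $y=\max\{\ell(x),w\}$ componentwise. Define
$$F(x,w)=K(x,y),\qquad H(x,w)=F(x,w)+\frac{U+\delta}{\delta}\max\{0,\,F(x,w)-D(\hat w)\}.$$
The function $F$ is convex, since each $y_a$ is convex in $(x,w)$ and $\Phi^*_a$ is convex and non-decreasing. As $D$ is concave, $H$ is convex too.

The function $H$ has a Lipschitz constant of polynomial encoding length. It can be evaluated to any precision in polynomial time, by shortest path computations and one-dimensional concave maximizations. The ellipsoid method minimizes such a function over a rational polytope, to additive error $\delta$, in time polynomial in the input size and $\log(1/\delta)$ [9, Chapter 4].

An optimal solution of (7) shows that $\min H\le v\le U$. We therefore find $(x,w)$ with $H(x,w)\le v+\delta$. Since $F\ge0$, this implies
$$K(x,y)\le v+\delta\qquad\text{and}\qquad K(x,y)\le D(\hat w)+\delta\le D(\hat y)+\delta.$$
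Now cancel cycles as in Lemma 1 and apply the tolls (3). ∎

The next theorem shows that (7) makes progress on every instance. Unlike in Corollary 1, the guarantee does not depend on the degree.

**Theorem 5.** *Let the latencies be standard, and suppose that one of the following holds:*

*(a) $\varepsilon_a\ge\varepsilon$ for all $a$, and $\gamma=\varepsilon/(1+\varepsilon)$;*

*(b) $\gamma\in[0,1]$ satisfies $D(b)\ge\gamma C(f^0)$.*

*Then $v\le C(f^0)-\gamma\,(C(f^0)-C(f^*))$. If all $b_a=0$ and all $\varepsilon_a=\varepsilon$, no share larger than $\varepsilon/(1+\varepsilon)$ can be guaranteed by affordable policies for polynomials of unbounded degree.*

*Proof.* Let $w=(1-\gamma)\ell(f^0)$. We have $D(\hat w)\ge C(f^0)$, by monotonicity of $D$ in case (a) and by superadditivity in case (b). Put $x=(1-\gamma)f^0+\gamma f^*$ and $y=\max\{\ell(x),w\}$. We claim that
$$\Phi_a(x_a)+\Phi^*_a(y_a)\le(1-\gamma)c_a(f_a^0)+\gamma c_a(f_a^*)\quad\text{for every }a.$$
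If $y_a=\ell_a(x_a)$, this follows from (6) and the convexity of $c_a$. Otherwise $\ell_a(x_a)<y_a=w_a\le\ell_a(f_a^0)$, so $\ell_a(z)=w_a$ for some $z\in(x_a,f_a^0]$. The left side is then at most
$$\Phi_a(z)+\Phi_a^*(w_a)=zw_a\le(1-\gamma)c_a(f^0_a).$$
Summing over all arcs gives
$$K(x,y)\le(1-\gamma)C(f^0)+\gamma C(f^*)\le C(f^0)\le D(\hat w)\le D(\hat y).$$
So $(x,y)$ is feasible for (7) and has at most the claimed value.

For the last statement, send $r>1$ units over two parallel arcs with latencies $x^p$ and 1. Then $C(f^0)=r$, and $C(f^0)-C(f^*)\to1$ as $p\to\infty$. Consider an affordable policy with load $x$ and travel time $y_1\ge x^p$ on the first arc. It saves at most $x(1-y_1)$ relative to $f^0$. If it saves anything, then $x<1$, so the saving is at most $1-y_1\le1$. Affordability then gives $(1+\varepsilon)ry_1\ge r-1$. The saving is thus at most $\varepsilon/(1+\varepsilon)+1/r$. Now let $p,r\to\infty$. ∎

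Case (b) requires positive tolls on only a few arcs. With one commodity, it suffices that the arcs of a single cut can each be charged a $\gamma$-fraction of the untolled travel time of the trip.

## 4 General efficiency of self-financing tolls

In this section, $\theta_a\ge\varepsilon\ell_a$ for all $a$ and some $\varepsilon>0$. All tolls that we construct are ordinary, and there are no speed limits. Moreover, no rebate exceeds the latency of its arc.

For a parameter $\sigma\in(0,1]$, define
$$\tau_a^\sigma(x)=\min\{\sigma m_a(x)-\ell_a(x),\ \varepsilon\ell_a(x)\}. \tag{8}$$
For $\sigma=1$ these are the truncated marginal cost tolls of [3]. With $\kappa=(1+\varepsilon)/\sigma$, the combined cost is
$$\phi_a=\min\{\sigma m_a,(1+\varepsilon)\ell_a\}=\sigma\min\{m_a,\kappa\ell_a\}.$$
It is non-negative, continuous and non-decreasing. The common factor $\sigma$ does not affect route choice, so the players behave as if the cap were $(\kappa-1)\ell_a$. Lowering $\sigma$ raises this effective cap but requires rebates. We choose $\sigma$ so that the rebates use up the revenue.

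**Lemma 2.** *For each $\sigma$, all Nash flows for (8) have the same cost and the same revenue. There is a $\sigma\in(0,1]$ for which the revenue is zero.*

*Proof.* Let $f$ and $f'$ be Nash flows. Adding their inequalities (1) gives $(\phi(f)-\phi(f'))\cdot(f-f')\le0$. Every term is non-negative, so $\phi(f)=\phi(f')$. Call this vector $w$. Then $w\cdot f=w\cdot f'=D(w)$.

Suppose $f_a\ne f_a'$. Then $\phi_a=w_a$ on the interval between these loads, and we claim that $\sigma m_a=w_a$ there as well. Otherwise $\sigma m_a>w_a$ on some open subinterval. On it, $(1+\varepsilon)\ell_a=w_a$ is constant, so $\sigma m_a=\sigma\ell_a\le w_a$, a contradiction. Integrating $m_a$ and summing over the arcs gives
$$C(f')-C(f)=w\cdot(f'-f)/\sigma=0.$$
The revenue $\rho(\sigma)=w\cdot f-C(f)$ is therefore well defined.

If $\sigma_n\to\sigma>0$, every limit point of the corresponding Nash flows satisfies (1) for $\sigma$. The feasible flows form a compact set, so $\rho$ is continuous. We have $\rho(1)\ge0$ because $\tau^1\ge0$. Finally, $\rho(\sigma)\le\sigma R\sum_am_a(R)-C(f^*)$, which is negative for small $\sigma$. ∎

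For a class $\mathcal L$ of standard latency functions and $\kappa\ge1$, define
$$\omega_{\mathcal L}(\kappa)=\sup\left\{1-\frac{z\ell(z)+\kappa\ell(x)(x-z)}{x\ell(x)}:\ \ell\in\mathcal L,\ 0\le z\le x,\ x\ell(x)>0\right\}.$$
This is the smoothness parameter of [3] for the cap $(\kappa-1)\ell$. It lies in $[0,1]$. Further define
$$\beta(\kappa)=\frac{\kappa-1-\varepsilon}{(1+\varepsilon)(\kappa-1)},\qquad E_{\mathcal L}(\varepsilon)=\sup_{\kappa\ge1+\varepsilon}\frac1{1-\beta(\kappa)\,\omega_{\mathcal L}(\kappa)}. \tag{9}$$
Since $\beta(\kappa)<1/(1+\varepsilon)$, we have $E_{\mathcal L}(\varepsilon)\le1+1/\varepsilon$.

**Theorem 6.** *Consider a multi-commodity instance with latencies in a class $\mathcal L$ of standard functions and with $\theta_a\ge\varepsilon\ell_a$. Let $\sigma$ give revenue zero. Then every Nash flow $f$ for the tolls (8) satisfies*
$$C(f)\le E_{\mathcal L}(\varepsilon)\,C(f^*).$$

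*Proof.* Let $T=\{a:\kappa\ell_a(f_a)<m_a(f_a)\}$ be the set of arcs on which the cap binds, and let $C_T=\sum_{a\in T}c_a(f_a)$. We show that the budget limits $C_T$, and that only the arcs in $T$ cause inefficiency.

On $T$ we have $\phi_a(f_a)=(1+\varepsilon)\ell_a(f_a)$. Elsewhere, $\phi_a(f_a)=\sigma m_a(f_a)\ge\sigma\ell_a(f_a)$. As the revenue is zero,
$$C(f)=\phi(f)\cdot f\ge(1+\varepsilon)C_T+\sigma\,(C(f)-C_T).$$
Rearranging gives
$$C_T\le\frac{1-\sigma}{1+\varepsilon-\sigma}\,C(f)=\beta(\kappa)\,C(f). \tag{10}$$

Next, let $\psi_a=\phi_a(f_a)/\sigma=\min\{m_a(f_a),\kappa\ell_a(f_a)\}$. By (1),
$$C(f^*)\ge\sum_a\big(c_a(f_a^*)+\psi_a(f_a-f_a^*)\big).$$
We bound each term from below.

- If $a\notin T$, then $\psi_a=c_a'(f_a)$, and the term is at least $c_a(f_a)$ by convexity.
- If $a\in T$ and $f_a^*\ge f_a$, the same bound holds because $\psi_a\le c_a'(f_a)$.
- If $a\in T$ and $f_a^*<f_a$, then $\psi_a=\kappa\ell_a(f_a)$. The term is at least $(1-\omega_{\mathcal L}(\kappa))c_a(f_a)$, by the definition of $\omega_{\mathcal L}$ if $c_a(f_a)>0$ and trivially otherwise.

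Together with (10), this yields
$$C(f^*)\ge C(f)-\omega_{\mathcal L}(\kappa)\,C_T\ge\big(1-\beta(\kappa)\,\omega_{\mathcal L}(\kappa)\big)\,C(f).\qquad∎$$

Each toll in (8) depends only on its own arc and on $\sigma$. A suitable $\sigma$ can be located by bisection on the sign of the observed revenue, without knowing the demands. The balance need not be exact. If the revenue is $\alpha C(f)$ with $0\le\alpha<\varepsilon$, the argument for (10) gives $C_T\le\frac{1+\alpha}{1+\varepsilon}C(f)$, and hence $C(f)\le\frac{1+\varepsilon}{\varepsilon-\alpha}C(f^*)$.

No other self-financing tolls have a better worst case. As with the price of anarchy [16], two parallel arcs suffice to show this.

**Theorem 7.** *Let $\mathcal L$ be a class of standard latency functions that contains all non-negative constants, and let $E<E_{\mathcal L}(\varepsilon)$. There is an instance with two parallel arcs, latencies in $\mathcal L$ and thresholds $\theta_a=\varepsilon\ell_a$ in which every affordable flow costs more than $E\cdot C(f^*)$. The same holds for every affordable policy with speed limits.*

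*Proof.* We may assume $E\ge1$. Choose $\kappa>1+\varepsilon$, $\ell\in\mathcal L$ and $0\le z<x_0$ with $L=\ell(x_0)>0$ such that
$$\omega=1-\frac{z\ell(z)+\kappa L(x_0-z)}{x_0L}$$
is positive and $1/(1-\beta(\kappa)\omega)>E$. Give the first arc latency $\ell$ and the second arc the constant latency $\kappa L$. Let the demand be
$$r=\frac{(\kappa-1)\,x_0}{\kappa-1-\varepsilon}>x_0.$$
The flow with load $x$ on the first arc costs $\Gamma(x)=x\ell(x)+(r-x)\kappa L$. The choice of $r$ gives $\Gamma(x_0)=(1+\varepsilon)rL$ and $x_0L=\beta(\kappa)\Gamma(x_0)$. Hence
$$C(f^*)\le\Gamma(z)=\Gamma(x_0)-\omega x_0L=(1-\beta(\kappa)\omega)\,\Gamma(x_0).$$

It remains to show that every affordable policy costs at least $\Gamma(x_0)$. Let $x$ be its load and $y_1$ its travel time on the first arc.

If $x\ge x_0$, the cost is at least $\Gamma(x)$. This is at least $\Gamma(x_0)$, because $\Gamma$ is convex, $z<x_0$ and $\Gamma(z)<\Gamma(x_0)$.

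If $x<x_0$, then $\kappa>1$ gives
$$xL+(r-x)\kappa L>\Gamma(x_0)=(1+\varepsilon)rL, \tag{11}$$
whereas affordability requires $xy_1+(r-x)\kappa L\le(1+\varepsilon)ry_1$. Subtracting yields $((1+\varepsilon)r-x)(y_1-L)>0$, so $y_1>L$. The cost is then at least the left side of (11). ∎

**Corollary 2.** *Let $\theta_a=\varepsilon\ell_a$. For polynomials of degree at most $p\ge1$, the worst-case efficiency of self-financing tolls is 1 if $\varepsilon\ge p$. Otherwise it is*
$$\max_{1+\varepsilon\le\kappa\le p+1}\left(1-\frac{\kappa-1-\varepsilon}{(1+\varepsilon)(\kappa-1)}\left(1-\kappa+p\Big(\frac{\kappa}{p+1}\Big)^{1+1/p}\right)\right)^{-1}.$$
*For polynomials of unbounded degree, and for the class of all standard functions, it is exactly $1+1/\varepsilon$.*

*Proof.* A polynomial of degree at most $p$ satisfies $\ell(\mu x)\ge\mu^p\ell(x)$ for $\mu\in[0,1]$, with equality for $x^p$. For this class, therefore,
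$$\omega(\kappa)=\max_{0\le\mu\le1}\big(1-\mu^{p+1}-\kappa(1-\mu)\big).$$
The maximum is 0 if $\kappa\ge p+1$. Otherwise it is attained at $\mu=(\kappa/(p+1))^{1/p}$, and Theorems 6 and 7 give the formula.

For fixed $\kappa$, the maximum tends to 1 as $p\to\infty$. Since $\beta(\kappa)\to1/(1+\varepsilon)$ as $\kappa\to\infty$, the last claim follows. ∎

In this notation, the bound of [3] for non-negative tolls is $1/(1-\omega(1+\varepsilon))$. For affine latencies and $\varepsilon\to0$ it is $4/3-\Theta(\varepsilon)$. In Corollary 2, the maximum for $p=1$ is attained at $\kappa=1+(\varepsilon+\sqrt{\varepsilon^2+8\varepsilon})/4$ and equals $4/3-\Theta(\sqrt\varepsilon)$.

Finally, the factor $1+1/\varepsilon$ needs neither differentiability nor convexity if the tolls may depend on an optimal flow.

**Theorem 8.** *Consider a multi-commodity instance with non-negative, continuous, non-decreasing latencies and with $\theta_a\ge\varepsilon\ell_a$. There are ordinary $\theta$-restricted tolls that induce a flow $f$ with revenue zero and $C(f)\le(1+1/\varepsilon)\,C(f^*)$.*

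*Proof.* Let $c_a^*=c_a(f_a^*)$. If $c_a^*=0$, put $g_a=0$. Otherwise put $g_a(x)=\min\{\ell_a(x),c_a^*/x\}$ for $x>0$ and $g_a(0)=\ell_a(0)$. For $\lambda\in[0,1]$, choose the tolls with combined cost
$$\phi_a^\lambda=(1+\varepsilon)(\ell_a-\lambda g_a).$$
This function is continuous and lies between 0 and $(1+\varepsilon)\ell_a$. It is non-decreasing, because $\ell_a$ and $\ell_a-g_a$ are. The revenue at a flow $f$ is
$$\rho(f,\lambda)=\varepsilon C(f)-(1+\varepsilon)\lambda\sum_a\min\{c_a(f_a),c_a^*\}\ \ge\ \varepsilon C(f)-(1+\varepsilon)C(f^*). \tag{12}$$

Map $(f,\lambda)$ to the set of pairs $(x,\lambda')$ in which the feasible flow $x$ minimizes $\phi^\lambda(f)\cdot x$ and $\lambda'\in[0,1]$ maximizes $\lambda'\rho(f,\lambda)$. This correspondence has a compact convex domain, a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point $(f,\lambda)$. By (1), $f$ is a Nash flow for $\phi^\lambda$.

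If $\rho(f,\lambda)<0$, then $\lambda=0$. But then $\rho(f,\lambda)=\varepsilon C(f)\ge0$, a contradiction.

If $\rho(f,\lambda)>0$, then $\lambda=1$. The potential of $\phi^1$ vanishes at $f^*$, and hence also at its minimizer $f$. So $\phi^1_a(f_a)=0$ whenever $f_a>0$, and $\rho(f,1)=-C(f)\le0$, again a contradiction.

Thus the revenue is zero, and (12) gives the bound. ∎
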